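\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[numbers,square,comma]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eb}{\epsilon_{\mathrm{bias}}}
\newcommand{\eu}{\epsilon_{\Upsilon}}
\newcommand{\runin}[1]{\smallskip\noindent\textbf{#1}}

\title{A Short Proof of the Comparison Guarantee\\ for Data Distribution Valuation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data distribution valuation ranks data vendors by the distributions behind their
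preview samples. The main theorem of Xu, Wang, Foo, Low and Fanti (2024) says that
a large enough gap between two empirical maximum mean discrepancy (MMD) scores
certifies a gap between the values of the two distributions. We ask: \emph{how
little is needed to prove it?} We give a self-contained proof of under a page, based
on rounding a bounded random vector to a two-valued scalar. It needs no
symmetrization, no bounded differences inequality and no estimate of the mean error.
It also shows that all three square-root terms in the required gap can be deleted,
and it lets the reference share data with the vendors. One correction is
unavoidable: the printed confidence level uses the larger of the two sample sizes
where the original proof needs the smaller. We prove the theorem with this
correction, which changes nothing for equal sizes, and show by example that the
uncorrected statement is false.
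\end{abstract}

\section{Introduction}
\emph{Data distribution valuation}, introduced by Xu et al.~\cite{xu}, addresses a
buyer who sees a sample from each of several vendors and must choose whose source of
data to pay for. A distribution is worth more the closer it lies, in MMD, to an
unknown ground truth $P^*$. With no sample from $P^*$ at hand, the buyer scores each
dataset against a mixture of the vendors' data. The main result of Xu et
al.~\cite[Theorem~1]{xu} says how far apart two scores must be before the buyer can
trust the ranking.

The geometric part of that result is the triangle inequality. The work lies in
bounding the sampling error, for which Xu et al.\ cite Gretton et
al.~\cite[Theorem~7]{gretton}. A direct proof faces two questions. \emph{(i)} The
usual arguments first estimate the mean of the error and then prove concentration
around that mean. Can one step replace both, with no loss in the exponent?
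\emph{(ii)} The reference is built from the datasets being scored. How should this
dependence be handled? We answer them with two choices.

\smallskip\noindent\emph{\textbf{(a)} Rounding without centering.}
Centering a random vector $Y$ can double the bound on its norm, which costs a factor
of four in the exponent. We therefore read the update $x+(Y-\bE Y)$ of a partial sum
as $(x-\bE Y)+Y$, and round $Y$ to two values along the direction of $x-\bE Y$. What
remains is a one-line scalar calculation.

\smallskip\noindent\emph{\textbf{(b)} One sum per score.}
We write a score as the negated norm of a single weighted sum of independent
vectors. A point shared with the reference gets two weights of opposite signs, so
sharing can only improve the bound.

\smallskip\noindent This paper contributes the following.
\begin{itemize}
\item We prove the comparison guarantee from first principles, with a strictly
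smaller margin (Theorem~\ref{thm:main}). App.~\ref{app:main} is the entire proof.
\item We show that $\max\{m,m'\}$ in the printed confidence level has to be corrected
(Proposition~\ref{prop:max}), and give a range of parameters in which the printed
level does hold (Corollary~\ref{cor:old}).
\end{itemize}

\section{Related Work}
We know of no other published proof of the comparison guarantee, so we compare with
the known proofs of the concentration bound behind it. These are of two kinds.

\runin{With an estimate of the mean error.}
Gretton et al.~\cite{gretton} bound the mean error by symmetrization and Rademacher
averages. They then apply McDiarmid's inequality~\cite{mcdiarmid}, which rests on a
Doob martingale and Hoeffding's lemma. The simplest earlier route that we know
replaces the first stage by a second-moment calculation; see \cite[App.~B.2]{bach},
\cite[Proposition~A.1]{tolstikhin} and, recently, \cite[Lemma~B.8]{beck}. It is
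written there for one sample, but extends to two and would yield the corrected
guarantee. It still needs both stages, and it leaves an additive term in the margin.

\runin{Without an estimate of the mean error.}
Tracking the hyperbolic cosine of the norm is an idea of Pinelis and
Sakhanenko~\cite{ps} and Pinelis~\cite{pinelis}. Bounds of this family are applied to
kernel means in \cite{wolfer}. Pinelis' Hoeffding-type
inequality~\cite[Theorem~3.5]{pinelis}, recently rederived in \cite{js}, assumes a
bound on the \emph{centered} summands. Applying it to uncentered vectors loses the
factor of four (see, e.g., \cite{das}), so it does not directly give the required
confidence level.

Our Lemma~\ref{lem:tail} belongs to this second family, and its ingredients are
known. Passing to the endpoints of an interval is due to Hoeffding~\cite{hoeffding}.
Comparing vector martingales with low-dimensional ones goes back at least to
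Kallenberg and Sztencel~\cite{ks}. The convexity of $s\mapsto\cosh\sqrt s$ is used for
symmetrized summands in, for example, \cite[Lemma~C.1]{chen}. What we add is the
choice of direction in \emph{(a)}, which we have not seen elsewhere. The use of the
triangle inequality follows \cite{xu}, and the identity for MMD under contamination
is from \cite{cherief}. Table~\ref{tab:routes} compares the routes.

\begin{table}[ht]
\centering
\caption{Ways to bound the probability that the MMD estimation error exceeds
``offset $+\,t$'' for samples of sizes $m$ and $m_N$. The kernel is bounded by $K$,
and $\sigma^2=K/m+K/m_N$.}
\label{tab:routes}
\small
\begin{tabular}{l|ccc|cc}
\toprule
 & symmetrization & mean error & McDiarmid & offset & exponent\\
\midrule
\cite{gretton}, used in \cite{xu} & yes & yes & yes
  & $2\sqrt{K/m}+2\sqrt{K/m_N}$ & $t^2/(2\sigma^2)$\\
second moment & no & yes & yes & $\sigma$ & $t^2/(2\sigma^2)$\\
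\cite{pinelis} after centering & no & no & no & $0$ & $t^2/(8\sigma^2)$\\
\midrule
Lemma~\ref{lem:tail} & no & no & no & $0$ & $t^2/(2\sigma^2)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Model, MMD and Problem Statement}\label{sec:model}
We keep the notation of \cite{xu}. Vendors $i=1,\ldots,n$ hold independent datasets
$D_i$, where $D_i$ consists of $m_i$ i.i.d.\ draws from $P_i$.

\runin{Huber model.}
Each distribution is a contaminated copy~\cite{huber} of the ground truth:
$P_i=(1-\epsilon_i)P^*+\epsilon_iQ_i$ with $\epsilon_i\in[0,1)$. For a probability
vector $\omega$, put $P_\omega\coloneqq\sum_i\omega_iP_i$,
$\epsilon_\omega\coloneqq\sum_i\omega_i\epsilon_i$ and
$Q_\omega\coloneqq\epsilon_\omega^{-1}\sum_i\omega_i\epsilon_iQ_i$, with $Q_\omega$
arbitrary if $\epsilon_\omega=0$. Thus
\begin{equation}\label{eq:huber}
\textstyle P_\omega-P^*=\sum_i\omega_i\epsilon_i(Q_i-P^*)=\epsilon_\omega(Q_\omega-P^*).
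\end{equation}

\runin{Reference dataset.}
The reference $D_\omega$ has $m_N$ points. It appears in three forms in \cite{xu},
and we allow each of them.
\begin{itemize}
\item[(R1)] It is an i.i.d.\ sample from $P_\omega$, independent of the vendors'
data. This is what the original proof needs in order to apply
\cite[Theorem~7]{gretton}.
\item[(R2)] It is the union of subsamples of the $D_i$ of sizes $\omega_im_N$. With
uniform $\omega$, this is the implementation in \cite[Sec.~5]{xu}.
\item[(R3)] For each of its points, a vendor is drawn independently from $\omega$
and supplies an unused point. We require $m_i\ge m_N$ whenever $\omega_i>0$, so that
no vendor runs out. This is the description in \cite[Sec.~3]{xu}, arranged so that
$D_\omega$ is exactly an i.i.d.\ sample from $P_\omega$.
\end{itemize}
In (R2) and (R3), points are selected without looking at their values.

\subsection{Maximum Mean Discrepancy (MMD)}
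Let $k\le K$ be a measurable positive definite kernel, possibly taking negative
values, whose reproducing kernel Hilbert space $\cH\neq\{0\}$ is separable. The
features $\phi(z)\coloneqq k(z,\cdot)$ satisfy $\|\phi(z)\|^2=k(z,z)\le K$. Write
$\mu_P\coloneqq\bE_{Z\sim P}\,\phi(Z)$, which is linear in $P$, and
$\mu_D\coloneqq|D|^{-1}\sum_{z\in D}\phi(z)$.

\begin{definition}[MMD and its biased estimator, \cite{gretton}]
$d(P,P')\coloneqq\|\mu_P-\mu_{P'}\|$ and $\hat d(D,D')\coloneqq\|\mu_D-\mu_{D'}\|$.
\end{definition}

These agree with the definitions in \cite{xu}. The supremum of
$\bE_Pf-\bE_{P'}f=\langle f,\mu_P-\mu_{P'}\rangle$ over $\|f\|\le1$ is $d(P,P')$, and
expanding $\hat d^{\,2}$ gives the usual three kernel sums. The value of a
distribution and the score of a dataset are
\[
\Upsilon(P)\coloneqq-d(P,P^*),\qquad \hat\nu(D)\coloneqq-\hat d(D,D_\omega).
\]

\subsection{Problem Statement}
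Fix two vendors with datasets $D\sim P$ and $D'\sim P'$ of sizes $m$ and $m'$, and fix
$\eb,\eu\ge0$. Write $\underline m\coloneqq\min\{m,m'\}$,
$\overline m\coloneqq\max\{m,m'\}$ and
\[
b\coloneqq\epsilon_\omega d(Q_\omega,P^*),\qquad
\sigma_s\coloneqq\sqrt{\frac Ks+\frac K{m_N}},\qquad
\delta_s\coloneqq2\exp\Bigl(-\frac{\eb^2}{2\sigma_s^2}\Bigr)
=2\exp\Bigl(\frac{-\eb^2\,s\,m_N}{2K(s+m_N)}\Bigr).
\]
We say that a criterion margin $\Delta$ \emph{has confidence} $1-\alpha$ if the
implication
\[
\hat\nu(D)>\hat\nu(D')+\Delta\quad\Longrightarrow\quad\Upsilon(P)>\Upsilon(P')+\eu
\]
holds with probability at least $1-\alpha$ over the samples. The conclusion is not
random, so this bounds the chance that the buyer certifies a false claim. Xu et
al.~\cite[Theorem~1]{xu} use the margin
\[
\Delta'\coloneqq\eu+2\bigl[\eb+\sqrt{K/m}+\sqrt{K/m'}+2\sqrt{K/m_N}+b\bigr]
\]
and print the confidence $1-2\delta_{\overline m}$. The last step of their proof needs
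a common upper bound on $\delta_m$ and $\delta_{m'}$. Since $\delta_s$ decreases in
$s$, that bound is $\delta_{\underline m}$. The statement to be proved is therefore
that \emph{$\Delta'$ has confidence $1-2\delta_{\underline m}$.}

\section{MMD-based Comparison of Data Distributions}
\subsection{The Guarantee with a Smaller Margin}\label{sec:main}

\begin{theorem}\label{thm:main}
Under any of (R1)--(R3), the margin
\[
\Delta\coloneqq\eu+2\bigl[\eb+\epsilon_\omega d(Q_\omega,P^*)\bigr]
\]
has confidence $1-\delta_m-\delta_{m'}$. In particular, the larger margin $\Delta'$
has confidence $1-2\delta_{\underline m}$.
\end{theorem}

\emph{(Proof in App.~\ref{app:main})} For $m=m'$, the last sentence is
\cite[Theorem~1]{xu} exactly as printed. The same proof with $P^*$ in place of
$P_\omega$, and hence $b=0$, covers the ground truth reference of
\cite[Proposition~1]{xu}.

To see what the buyer gains, take $m=m'=m_N$ and a confidence level of $95\%$, so
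that $\eb=2\sqrt{K\log(80)/m}$. The part of the margin due to sampling is about
$16.4\sqrt{K/m}$ in $\Delta'$ and $8.4\sqrt{K/m}$ in $\Delta$. The same margin is thus
reached with previews about $3.8$ times smaller.

\subsection{The Confidence Level for Unequal Sample Sizes}\label{sec:unequal}
The results here are not needed for Theorem~\ref{thm:main}. They settle how it
relates to the printed statement. First, no argument can give the printed level in
general.

\begin{prop}\label{prop:max}
Under each of (R1)--(R3) there is an instance with $0\le k\le1$ in which $\Delta'$
does not have confidence $1-2\delta_{\overline m}$. Under (R1) and (R2), $\omega$ can
be taken uniform.
\end{prop}

\emph{(Proof in App.~\ref{app:unequal})} Intuitively, more data from one vendor cannot
make the other vendor's small sample representative. Second, a buyer who keeps the
original margin can convert its slack into confidence.

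\begin{corollary}\label{cor:old}
Under any of (R1)--(R3), the margin $\Delta'$ has
\begin{itemize}
\item[(a)] confidence $1-e^{-2}(\delta_m+\delta_{m'})$;
\item[(b)] the printed confidence $1-2\delta_{\overline m}$, provided that
$\eb\,|\sigma_m-\sigma_{m'}|\le2\sigma_{\overline m}(\sigma_m+\sigma_{m'})$.
\end{itemize}
\end{corollary}

\emph{(Proof in App.~\ref{app:unequal})} The appendix of \cite{xu} also claims the
level $(1-\delta_m)(1-\delta_{m'})$, by treating as independent two events that both
depend on $D_\omega$. Part (a) justifies this level whenever
$\delta_{\underline m}\le1$, because
$1-e^{-2}(\delta_m+\delta_{m'})\ge1-\delta_{\underline m}\ge(1-\delta_m)(1-\delta_{m'})$.
Part (b) applies, for example, whenever the printed level is at most $95\%$ and
$\overline m\le25\,\underline m$, since then $\eb\le3\sigma_{\overline m}$ and
$\sigma_{\underline m}\le5\sigma_{\overline m}$.

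\section{Discussion}
The comparison guarantee follows from one rounding step, Markov's inequality and the
triangle inequality. The square-root terms in the original margin come from
estimating the mean error separately, and they disappear with that step. The Huber
model serves only to evaluate $d(P_\omega,P^*)$, so Theorem~\ref{thm:main} holds for
arbitrary vendor distributions with $b=d(P_\omega,P^*)$. As in \cite{xu}, the margin
involves the unknown $b$, and the buyer needs an upper bound on it. Our bound also
ignores the variance of the features. Combining it with variance-aware
estimates~\cite{wolfer} is a natural next step.

\begin{thebibliography}{99}\small
\bibitem{bach} F.~Bach. High-dimensional non-linear variable selection through
hierarchical kernel learning. arXiv:0909.0844, 2009.
\bibitem{beck} A.~Beck, P.~Ochs and J.~Fadili. Optimal transport PAC-Bayes bounds.
arXiv:2610.16560, 2026.
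\bibitem{chen} L.~Chen and Z.~Lyu. Learning robust allocations from incomplete payoff
matrices. arXiv:2612.25824, 2026.
\bibitem{cherief} B.-E.~Ch\'erief-Abdellatif and P.~Alquier. Finite sample properties
of parametric MMD estimation: robustness to misspecification and dependence.
\emph{Bernoulli}, 28(1):181--213, 2022.
\bibitem{das} S.~Das and V.~Snasel. Sharp concentration bounds for bundle-valued
statistics on manifolds. arXiv:2607.10592, 2026.
\bibitem{gretton} A.~Gretton, K.~M.~Borgwardt, M.~J.~Rasch, B.~Sch\"olkopf and
A.~Smola. A kernel two-sample test. \emph{JMLR}, 13:723--773, 2012.
\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random
variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.
\bibitem{huber} P.~J.~Huber. Robust estimation of a location parameter.
\emph{Ann. Math. Statist.}, 35:73--101, 1964.
\bibitem{js} T.~Ju\v{s}kevi\v{c}ius and M.~\v{S}ileikis. Concentration inequalities
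for vector-valued martingales. arXiv:2610.31449, 2026.
\bibitem{ks} O.~Kallenberg and R.~Sztencel. Some dimension-free features of
vector-valued martingales. \emph{Probab. Theory Related Fields}, 88:215--247, 1991.
\bibitem{mcdiarmid} C.~McDiarmid. On the method of bounded differences. In
\emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.
\bibitem{pinelis} I.~Pinelis. Optimum bounds for the distributions of martingales in
Banach spaces. \emph{Ann. Probab.}, 22(4):1679--1706, 1994.
\bibitem{ps} I.~Pinelis and A.~Sakhanenko. Remarks on inequalities for large deviation
probabilities. \emph{Theory Probab. Appl.}, 30(1):143--148, 1986.
\bibitem{tolstikhin} I.~Tolstikhin, B.~K.~Sriperumbudur and K.~Muandet. Minimax
estimation of kernel mean embeddings. \emph{JMLR}, 18(86):1--47, 2017.
\bibitem{wolfer} G.~Wolfer and P.~Alquier. Variance-aware estimation of kernel mean
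embedding. \emph{JMLR}, 26:1--48, 2025.
\bibitem{xu} X.~Xu, S.~Wang, C.-S.~Foo, B.~K.~H.~Low and G.~Fanti. Data distribution
valuation. In \emph{Proc. NeurIPS}, 2024. arXiv:2410.04386.
\end{thebibliography}

\newpage
\appendix
\section{Proofs and Derivations}

\subsection{For Sec.~\ref{sec:main}}\label{app:main}

\paragraph{Useful lemma.}
\begin{lemma}\label{lem:tail}
Let $S=\sum_jY_j$ be a finite sum of independent random vectors in $\cH$, not
necessarily centered, with $\|Y_j\|\le a_j$ and $\sum_ja_j^2\le\sigma^2$, where
$\sigma>0$. Then $\Pr\{\|S-\bE S\|>t\}\le2e^{-t^2/(2\sigma^2)}$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Fix $x\in\cH$ and a random vector $Y$ with $\|Y\|\le a$. Write $x-\bE Y=ru$ with
$r\ge0$ and $\|u\|=1$. Round $\langle u,Y\rangle\in[-a,a]$ at random to
$\xi\in\{-a,a\}$, so that $\bE[\xi\mid Y]=\langle u,Y\rangle$. Then
$\bE[r+\xi]=\langle u,x\rangle$ and
\[
\|x+Y-\bE Y\|^2\le r^2+2r\langle u,Y\rangle+a^2=\bE[(r+\xi)^2\mid Y].
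\]
The function $g(s)\coloneqq\log\bE e^{s\xi}$ has $g(0)=0$, $g'(0)=\bE\xi$ and
$g''=a^2-(g')^2\le a^2$, so $\bE e^{\pm\xi}\le e^{\pm\bE\xi+a^2/2}$. Also,
$\cosh\sqrt s=\sum_{\ell\ge0}s^\ell/(2\ell)!$ is increasing and convex for $s\ge0$.
Jensen's inequality followed by the scalar bound gives
\begin{equation}\label{eq:step}
\bE\cosh\|x+Y-\bE Y\|\le\bE\cosh(r+\xi)\le e^{a^2/2}\cosh\langle u,x\rangle
\le e^{a^2/2}\cosh\|x\|.
\end{equation}
Let $\lambda\coloneqq t/\sigma^2$. Applying \eqref{eq:step} to each $\lambda Y_j$,
conditionally on the earlier summands, yields
$\bE\cosh(\lambda\|S-\bE S\|)\le e^{\lambda^2\sigma^2/2}$. Markov's inequality and
$\cosh(\lambda t)\ge e^{\lambda t}/2$ finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} under (R1) and (R2)]
Put $S\coloneqq\mu_D-\mu_{D_\omega}$, and under (R2) condition on which indices were
selected. Then $\bE S=\mu_P-\mu_{P_\omega}$ and $S=\sum_jc_j\phi(z_j)$. Here the $z_j$
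are the independent draws in $D$ or $D_\omega$, a shared draw being listed once, and
$c_j=\mathbf 1[j\in D]/m-\mathbf 1[j\in D_\omega]/m_N$. Since
$\sum_jc_j^2\le1/m+1/m_N$, Lemma~\ref{lem:tail} gives
\begin{equation}\label{eq:tail}
\Pr\{\|S-\bE S\|>t\}\le2e^{-t^2/(2\sigma_m^2)}.
\end{equation}
By definition $\hat\nu(D)=-\|S\|$, and by \eqref{eq:huber},
$\Upsilon(P)=-\|\bE S+\epsilon_\omega(\mu_{Q_\omega}-\mu_{P^*})\|$. Hence
\begin{equation}\label{eq:triangle}
|\hat\nu(D)-\Upsilon(P)|\le\|S-\bE S\|+b.
\end{equation}
The same holds for $D'$. Take $t=\eb$. By the union bound, with probability at least
$1-\delta_m-\delta_{m'}$,
\[
\Upsilon(P)-\Upsilon(P')\ge\hat\nu(D)-\hat\nu(D')-2(\eb+b).
\]
The right side exceeds $\eu$ whenever $\hat\nu(D)>\hat\nu(D')+\Delta$.
\end{proof}

\begin{proof}[Extension to (R3)]
Only \eqref{eq:tail} needs checking. Let $D=D_i$, and let $I_j$ and $W_j$ be the
vendor and the value of the $j$-th reference point. The pairs $(I_j,W_j)$ are i.i.d.,
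with $W_j\sim P_\omega$. If $\omega_i=0$, they are independent of $D$, as in (R1).
Otherwise $m\ge m_N$, and
\[
S-\bE S=\sum_{j=1}^{m_N}(Y_j-\bE Y_j)+\sum_{\text{unused }z\in D}\frac{\phi(z)-\mu_P}{m},
\qquad
Y_j\coloneqq\mathbf 1[I_j=i]\,\frac{\phi(W_j)-\mu_P}{m}-\frac{\phi(W_j)}{m_N}.
\]
We have $\|Y_j\|\le\sqrt K/m_N$; when $I_j=i$, this is because
$(1/m_N-1/m)+1/m=1/m_N$. Given the pairs, the unused points are at most $m$ i.i.d.\
draws from $P$. Apply \eqref{eq:step} first to these points and then to the $Y_j$.
This gives $\bE\cosh(\lambda\|S-\bE S\|)\le e^{\lambda^2\sigma_m^2/2}$, and
\eqref{eq:tail} follows as in the lemma.
\end{proof}

\subsection{For Sec.~\ref{sec:unequal}}\label{app:unequal}

\begin{proof}[Proof of Proposition~\ref{prop:max}]
On $\{0,1\}$ take $k(z,z')=zz'$ and $K=1$, so that the MMD is the distance between
means. Let $P^*$ be the point mass at $0$. Vendor $2$ has $\epsilon_2=1/2$, $Q_2$
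equal to the point mass at $1$, and $m_2=100$. Every other vendor has $\epsilon_i=0$
and $m_i=10^6$. Let $n=10^4$ and $m_N=10^6$. Take $\omega$ uniform under (R1) or (R2),
and $\omega=(1,0,\ldots,0)$ under (R3). In every case $\omega_2\le10^{-4}$ and
$b=\omega_2/2$.

Compare $D=D_1$ with $D'=D_2$, using $\eb=0.1$ and $\eu=0.55$. The conclusion
$\Upsilon(P)>\Upsilon(P')+\eu$ is false, since $\Upsilon(P)-\Upsilon(P')=1/2$.
Moreover,
\[
\Delta'\le0.55+2[0.1+0.001+0.1+0.002+0.00005]<0.96,\qquad
2\delta_{\overline m}=4e^{-2500}.
\]
With probability $2^{-100}$, all points of $D'$ equal $1$. Given this event, the
fraction $q$ of ones in $D_\omega$ has mean at most $\omega_2$, so $q\le0.01$ with
probability at least $1/2$ by Markov's inequality. In that case
$\hat\nu(D)-\hat\nu(D')=1-2q\ge0.98>\Delta'$. The false claim is thus certified with
probability at least $2^{-101}>4e^{-2500}$.
\end{proof}

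\begin{proof}[Proof of Corollary~\ref{cor:old}]
Use \eqref{eq:tail} and \eqref{eq:triangle} with a threshold $t$ for $D$ and $t'$ for
$D'$. Every margin of at least $\eu+2b+t+t'$ then has confidence
$1-2e^{-t^2/(2\sigma_m^2)}-2e^{-t'^2/(2\sigma_{m'}^2)}$. Since
$\sigma_s\le\sqrt{K/s}+\sqrt{K/m_N}$, the margin $\Delta'$ qualifies whenever
\begin{equation}\label{eq:budget}
t+t'\le2\eb+2(\sigma_m+\sigma_{m'}).
\end{equation}
For (a), take $t=\eb+2\sigma_m$ and $t'=\eb+2\sigma_{m'}$, and use
$(\eb+2\sigma_s)^2\ge\eb^2+4\sigma_s^2$. For (b), take
$t=\eb\sigma_m/\sigma_{\overline m}$ and $t'=\eb\sigma_{m'}/\sigma_{\overline m}$.
Both tail bounds equal $\delta_{\overline m}$, and
$t+t'=2\eb+\eb|\sigma_m-\sigma_{m'}|/\sigma_{\overline m}$ satisfies \eqref{eq:budget}
by assumption.
\end{proof}

\end{document}
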